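# Fast Floating-Point Multipoint Evaluation of Arithmetic Formulas and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

Evaluating a univariate arithmetic formula with $n$ nodes at $n$ points in $L$-bit floating-point arithmetic takes $\tilde O(n^2L)$ bit operations. Fast polynomial arithmetic needs only $\tilde O(n)$ field operations, but it may lose $\Omega(n)$ bits. Stable fast methods have been available only for special formulas, such as Horner's scheme. We show that every formula has one. Suppose that the constants and the nonzero points have $L$-bit mantissas and exponents. We give a Monte Carlo algorithm with bit complexity $\tilde O(nL)$ such that, with high probability, each output is exactly the result of running *the given formula* with a relative error of at most $2^{-L}$ at each node. The bound involves no condition number and is optimal up to polylogarithmic factors.

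The formula may have any depth, may contain divisions, and may operate on matrices of fixed size. The algorithm also factors a numerator and a denominator of the perturbed formula. We discuss applications to three-term recurrences, to interpolation, and to formulas without subtraction. Under the Orthogonal Vectors conjecture, the result does not extend from formulas to general straight-line programs.

**Keywords:** multipoint evaluation, floating-point arithmetic, backward stability, arithmetic formulas, bit complexity, root finding

## 1. Introduction

Let $\Phi$ be an arithmetic formula in one variable with $n$ nodes, and let $x_1,\dots,x_n$ be nonzero complex points. We ask how quickly the values $\Phi(x_i)$ can be computed if they must be as reliable as those of an ordinary floating-point evaluation. We assume that the constants and points have $L$-bit mantissas and exponents, and that $\Phi$ never divides by the zero function. In the spirit of the standard model of rounding errors [7], we call $y$ an *$L$-bit value* of $\Phi$ at $x_i$ if it is the exact result of an evaluation in which the value of each node is multiplied by some $1+\delta$ with $|\delta|\le2^{-L}$. Any error bound for $\Phi$ that is proved in this model applies to such a $y$.

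Treating the points one after another costs $\tilde O(n^2L)$ bit operations, where $\tilde O$ hides polylogarithmic factors. In exact arithmetic, one would instead rebalance the formula [3], expand it into a quotient of two polynomials, and apply fast multipoint evaluation. Each of these three steps can destroy the accuracy. Rebalancing is unstable already for three-term recurrences [12], and the other two steps may lose $\Omega(n)$ bits. Carrying that many guard bits makes the cost quadratic again.

We prove that $L$-bit values at all $n$ points can be computed, with high probability, using $\tilde O(nL)$ bit operations (Theorem 12). This matches the size of the input up to polylogarithmic factors. The same holds for formulas that add, multiply and invert matrices of fixed size, and hence for linear recurrences of fixed order and for matrix continued fractions.

Earlier results concern particular formulas. For a polynomial given by coefficients bounded by $2^\tau$, and points bounded by $2^\Gamma$, Kobel and Sagraloff [11] obtain absolute error $2^{-L}$ with $\tilde O(n(L+\tau+n\Gamma))$ bit operations; see also Kirrinnis [10]. Moroz [13] removed the quadratic term for points in the unit disc. Imbach and Moroz [9] then matched the error bound of the floating-point Horner scheme in soft-linear time. Both methods are deterministic, and both rest on properties of the monomial basis. Multipole methods [5, 16] treat sums of partial fractions and products of linear factors, and fast transforms for orthogonal polynomials come with their own stabilization techniques [17]. For general formulas, or even for continued fractions with arbitrary complex coefficients, we know of no earlier stable algorithm that is subquadratic in $n$.

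Our algorithm stores each intermediate polynomial as the *list of its roots*. Rounding the roots causes a small relative error at all points outside some tiny discs, however much the polynomial varies in size. Multiplication becomes trivial, and the work moves to addition: from the roots of $P$ and $Q$, we must find those of $P+tQ$. We solve this problem in soft-linear time when $t$ is a random number close to $1$ (Theorem 10).

The same random factor limits the cancellation in the sum. We arrange the rebalancing so that every such factor is a legitimate rounding error of the *original* formula. Thus the algorithm draws the rounding errors first, and then computes the perturbed formula to high relative accuracy. We keep the precision under control by an observation that is central to [11]: a subroutine may work internally with far more bits than it needs from its input, so the losses along the recursion add up rather than multiply.

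Several ingredients have precedents. Passing from roots to roots is the principle of divide-and-conquer eigensolvers [6]. Spending part of the backward error on a random regularization appears in [2], and the use of Koebe's theorem away from critical values goes back to Smale [18]. Our counting test is a variant of the black-box tests studied by Pan and his coauthors [15].

Section 3 gives applications. Polynomials in any basis defined by a three-term recurrence can be evaluated and factored in soft-linear time with small relative perturbations of all data. Interpolants can be evaluated backward stably at a cost that does not depend on the geometry of the nodes. Formulas without subtraction can be evaluated to full relative accuracy on positive data. Appendix A.3 shows that, under the Orthogonal Vectors conjecture, no comparable theorem holds if intermediate results may be reused freely.

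The results are asymptotic. The algorithm does not certify its output, the hidden constants grow quickly with the size of the matrices, and we have not tried to minimize the logarithmic factors.

## 2. Approximate Multipoint Evaluation of Formulas

A *floating-point number with $b$ bits* is a number $a2^e$ with $a\in\mathbb Z[\mathrm i]$, $e\in\mathbb Z$ and $|a|,|e|\le2^b$. We say that $\tilde y$ gives $y$ *to $b$ significant bits* if $|\tilde y-y|\le2^{-b}|y|$. Arithmetic operations and elementary functions at this precision cost $\tilde O(b)$ bit operations [4]. We write $\log$ for $\log_2$ and $D(c,r)$ for a closed disc.

**Definition 1 (Formulas and their roundings).** A *formula of width $w$* is a rooted tree. Each leaf carries a constant complex matrix or a matrix $xI$. Each inner node carries a sum, difference or product of two matrices, or an inversion. All sizes are compatible and at most $w\times w$, and no inverted subformula is singular for all $x$. The formula is *scalar* if $w=1$.

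An *$L$-bit rounding* $\tilde\Phi$ of $\Phi$ multiplies each entry of the value of each node, leaves included, by its own constant $1+\delta$, where $\delta\in\mathbb C$ and $|\delta|\le2^{-L}$. A matrix $y$ is an *$L$-bit value* of $\Phi$ at $\xi$ if the evaluation of some $L$-bit rounding at $\xi$ inverts no singular matrix and yields exactly $y$.

Throughout, $w$ is a constant and $N:=n+L$ refers to the given formula. The notation $\tilde O$ hides powers of $\log N$, also for subproblems. All sizes and precisions are $N^{O(1)}$, and the precisions $b,\ell,\lambda$ are at least a large constant times $\log N$. An event holds *with high probability* (w.h.p.) if it fails with probability at most $N^{-c}$, for a constant $c$ of our choice. Polynomially many such events then hold simultaneously w.h.p. A run that exceeds its time bound is stopped.

Our random factors are drawn uniformly and independently from the sets
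$$T_b:=\{1+j2^{-2b}:0\le j<2^b\}.$$
We use the following property repeatedly:

$(*)$ A disc of radius $2^{-3b}$ contains at most one point of $T_b$. For $x\neq0$, a disc $D(z,2^{-3b}|z|)$ contains at most one point of $xT_b$.

A *factored polynomial* is an expression $ax^k\prod_j(x-p_j)$ with nonzero floating-point numbers $a,p_j$.

**Algorithm 2 (Multipoint evaluation of a formula).** Let $\lambda:=L+\lceil C\log N\rceil$ for a large constant $C$.

1. For each node other than the root, draw a *multiplier* from $T_\lambda$ for each row and each column of its value. Scaling by these multipliers defines a rounding $\tilde\Phi$.
2. Express the entries of $\tilde\Phi$ as quotients of polynomials that are computed by a circuit of depth $O(\log n)$. Its gates have the form $PQ$ or $P+tQ$, where $t$ is a multiplier.
3. Run this circuit approximately on factored polynomials.
4. Draw $t_1,\dots,t_n\in T_\lambda$, evaluate the resulting products at the points $t_ix_i$, and divide.

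We treat Step 4 in Section 2.1, the sum gates of Step 3 in Section 2.2, and the rest in Section 2.3.

### 2.1. Fast Approximate Evaluation of Products

The following known results will be applied only to polynomials whose degree is at most about the precision. In that range they are soft-linear.

**Theorem 3.** *Let $f,g\in\mathbb C[x]$ have degree at most $2k$ and $1$-norm at most $2^\tau$, where $\tau\ge1$.*

*(a) [11, Theorems 3 and 9, Corollary 8] The following can be computed to absolute error $2^{-b}$ with $\tilde O(k(b+\tau+k))$ bit operations, from $\tilde O(b+\tau+k)$ bits of each input number: the product $fg$; the values of $f$ at $k$ points of $D(0,2)$; and the polynomial quotient of $f$ by $g$, if $g$ is monic of degree $k$ with all roots in $D(0,2)$.*

*(b) [11, Theorem 10] Let $y_1,\dots,y_k\in D(0,2)$ and $W=\prod_j(x-y_j)$. Suppose that $|W'(y_j)|\ge2^{-\Lambda}$ for all $j$, with $\Lambda\ge0$. The polynomial interpolating given values from $D(0,2)$ at these nodes can be computed to absolute error $2^{-b}$ with $\tilde O(k(b+k+\Lambda))$ bit operations, from $\tilde O(b+k+\Lambda)$ bits of each input number.*

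*(c) (Pan [14, Theorem 2.1.1]) With $\tilde O(k(b+k))$ bit operations, one can compute a product $\hat f$ of $O(k)$ linear factors such that $\|\hat f-f\|_1\le2^{-b}\|f\|_1$.*

Pan states (c) for roots in the unit disc. As in [13], the general case follows by first adding the term $2^{-b-1}\|f\|_1x^{4k}$. All roots then have modulus at most $2^{1+(b+1)/(2k)}$, so scaling them into the unit disc costs $O(b+k)$ additional bits.

**Theorem 4 (Numerical evaluation of products).** *Let $A$ and $B$ be lists of floating-point numbers with $O(b)$ bits, with no number occurring in both. With $\tilde O((|A|+|B|)b)$ bit operations, we can compute, for all $x\in B$, the product $\prod_{p\in A}(x-p)$ to $b$ significant bits and the distance $\operatorname{dist}(x,A)$ up to a factor of $2$.*

*Proof.* Call $A'\times B'$ *separated* if, for some $c$ and $r>0$, one of the two sets lies in $D(c,r)$ and the other has distance at least $4r$ from $c$. We first partition $A\times B$ into separated products whose sizes $|A'|+|B'|$ sum to $\tilde O(|A|+|B|)$. This is a semi-separated pair decomposition [1]. We include a construction that clearly works with floating-point numbers.

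Given real keys on two sets, sort by key, split at the median, and recurse. This partitions the pairs with $\operatorname{key}(p)\le\operatorname{key}(x)$ into products, each with a threshold between the keys of its two sides. The total size grows by a logarithmic factor. The same applies to the strict and reversed inequalities.

Do this for the real parts and then for the imaginary parts. Each resulting product has a point $c$ such that its two sides lie in opposite closed quadrants at $c$. In particular, $|p-x|\ge|p-c|$. For each point $y$ of the product, choose an integer $j(y)$ within $1$ of $\log|y-c|$, with $j(c)=-\infty$.

A third application of the splitting partitions the pairs with $|j(p)-j(x)|\ge4$ into products that are separated about $c$. For the remaining pairs, cut each set $\{p:j(p)=j\}$ into $O(1)$ groups of diameter at most $2^{j-3}$, and pair each group with $\{x:|j(x)-j|\le3\}$. Since $|p-x|\ge2^{j-1}$, this product is separated about any point of the group. This completes the partition.

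In a separated product, $|p-x|$ lies between $3/4$ and $5/4$ times the distance from the outer point to the center. This gives the distance estimates.

For the products, write $x-p$ as $(x-c)(1-\alpha_p\beta_x)$ or as $(c-p)(1-\alpha_p\beta_x)$, depending on which point is the outer one. Here, the inner point $y$ contributes the factor $(y-c)/(2r)$ and the outer point $y$ the factor $2r/(y-c)$, so $|\alpha_p|,|\beta_x|\le1/2$. After increasing $b$ by $O(\log N)$, it remains to evaluate $H(\beta)=\prod_{p\in A'}(1-\alpha_p\beta)$ to $b$ significant bits at the points $\beta_x$. Let $k=|A'|$.

If $k\le b$, we expand $H$ and evaluate it on groups of $k$ points by Theorem 3(a). Absolute error $2^{-2b}$ suffices because $|H(\beta_x)|\ge2^{-k}$.

If $k>b$, we use $\ln H(\beta)=-\sum_{h\ge1}s_h\beta^h/h$, where $s_h=\sum_p\alpha_p^h$. Truncating after $b$ terms causes an error of at most $k4^{-b}$. Split the $\alpha_p$ into groups of $b$, padded with zeros. If $g$ is the monic polynomial whose roots form one group, the power sums of that group are the coefficients of the quotient of $x^{b+1}g'$ by $g$. Hence $s_1,\dots,s_b$ cost $\tilde O(kb)$ bit operations. We evaluate the truncated series on groups of $b$ points and exponentiate.

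In both cases, the cost is $\tilde O((|A'|+|B'|)b)$. □

### 2.2. Fast Approximate Addition of Factored Polynomials

In this subsection, $P$ and $Q$ are nonzero polynomials, $n\ge1$ is a bound on $\deg P+\deg Q$, and $t\in[1,2]$. We write
$$S:=P+tQ,\qquad R:=P/Q.$$

**Definition 5 (Regular multiplier).** For $0<\rho\le1$, we call $t$ *$\rho$-regular* if $-t$ has distance at least $\rho$ from $R(0)$, from $R(\infty)$, and from all critical values of $R$ on the Riemann sphere.

There are at most $2n$ such values. By $(*)$, a random $t\in T_\lambda$ that is independent of $P$ and $Q$ is $2^{-3\lambda}$-regular w.h.p.

**Lemma 6.** *Suppose that $P$ and $Q$ have no common nonzero root and that $t$ is $\rho$-regular.*

*(a) Every nonzero root $z$ of $S$ is simple, and $|zR'(z)|\ge\rho/4$.*

*(b) Let $0<\eta\le1$. If $x\ne0$ and $|x-z|\ge\eta|z|$ for all nonzero roots $z$ of $S$, then*
$$|P(x)|+2|Q(x)|\le\frac{65}{\rho\eta}\,|S(x)|.$$

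*Proof.* If $R$ is constant, then $|R+t|\ge\rho$ and both claims are immediate. Otherwise, $R$ is an unbranched covering over the open disc of radius $\rho$ about $-t$. Each inverse branch $f$ is univalent and omits $0$ and $\infty$. The points $z=f(-t)$ are the nonzero roots of $S$. Koebe's one-quarter theorem gives $\rho|f'(-t)|\le4|z|$, which is (a).

For $s=|v+t|/\rho\le1/2$, Koebe's growth theorem gives
$$|f(v)-z|\le\rho|f'(-t)|\frac{s}{(1-s)^2}\le16s|z|.$$
Thus the hypothesis of (b) implies $|R(x)+t|\ge\rho\eta/16$, that is, $|Q(x)|\le16|S(x)|/(\rho\eta)$. Now use $|P|\le|S|+2|Q|$. □

For the rest of this subsection, we assume that $P$ and $Q$ are factored, that all their numbers and $t$ have $O(\ell)$ bits, and that the following hold.

* **(A1)** The nonzero roots of $PQ$ are simple, and any two of them satisfy $|p-p'|\ge2^{-\ell}|p|$.
* **(A2)** The multiplier $t$ is $2^{-\ell}$-regular.

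Let $\Sigma$ consist of $0$ and the roots of $PQ$. We define the *local scale*
$$d(x):=\max\bigl(\operatorname{dist}(x,\Sigma),\,2^{-2\ell}|x|\bigr).$$
This function is $1$-Lipschitz, and $d(x)\le|x|$. The roots of $S$ may form deeply nested clusters. The next lemma shows that, measured on the local scale, the clustering near any one root amounts to only $O(\ell)$ bits in total.

**Lemma 7.** *(a) For a nonzero root $z$ of $S$, let $r_z:=d(z)/(2n)$. Then*
$$\prod_{z'\ne z,\ S(z')=0}\min\bigl(1,|z-z'|/r_z\bigr)\ge2^{-4\ell}.\tag{1}$$
*In particular, $D(z,r_z/2)$ contains at most $4\ell+1$ roots, and $|z-z'|\ge2^{-7\ell}|z|$ for all other roots $z'$.*

*(b) With $\tilde O(n\ell)$ bit operations, we can compute $O(n)$ intervals of length $O(\ell)$ whose union contains $\log|z|$ for every nonzero root $z$ of $S$.*

*Proof.* (a) Suppose first that $d(z)=\operatorname{dist}(z,\Sigma)$. On $D(z,r_z)$, we have $|R'/R|\le2n/d(z)$, hence $|R|\le et$ and $|R+t|\le8$. By Jensen's formula for $(R(x)+t)/(x-z)$ and Lemma 6(a), the product in (1) is at least
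$$\frac{r_z|R'(z)|}{8}\ge\frac{2^{-3\ell}}{64n}\ge2^{-4\ell}.$$

Otherwise, $|z-p|<2^{-2\ell}|z|$ for some nonzero $p\in\Sigma$. Then $D(z,r_z)$ lies in $D(p,r)$, where $r=2^{-\ell}|p|/(8n)$. By (A1), on this disc one of $R$ and $1/R$ equals $(x-p)e^{g(x)}$ with $|g'|\le1/(4r)$. If $z'$ is also a root of $S$ in this disc, then
$$|z-z'|=|z'-p|\cdot\bigl|e^{g(z')-g(z)}-1\bigr|\le|z-z'|/2.$$
Hence $z'=z$, and the product equals $1$.

(b) For each nonzero $p\in\Sigma$, take an interval containing all numbers within $3\ell$ of $\log|p|$. When $\log|x|$ lies in a gap between these intervals, or beyond all of them,
$$R(x)=Cx^m\prod(1-\alpha)^{\pm1}.$$
There are at most $n$ factors, and each $\alpha$ is $p/x$ or $x/p$ and has modulus at most $2^{-3\ell}$. The constants $C$ and $m$ of all gaps are found by sorting and prefix products.

If $m\ne0$, every root $z$ in the gap has $\log|z|$ within $2$ of $-\log|C|/m$, and we add an interval there. If $m=0$, a root in the gap would satisfy $|zR'(z)|\le4n2^{-3\ell}$, contrary to Lemma 6(a). □

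We access $S$ only through *samples*. To sample at a nonzero point with precision $b\ge\ell$, we round the point to $b$ significant bits and multiply it by a random element of $T_b$. By $(*)$, the new point $x'$ lies, w.h.p., outside the discs $D(z,2^{-3b}|z|)$ about the roots of $PQS$. By Lemma 6(b), $O(b)$ significant bits of $P(x')$ and $Q(x')$ then give $b$ significant bits of $S(x')$.

We always use $b=\tilde O(\ell)$. By Theorem 4, a *batch* of $m$ samples costs $\tilde O((n+m)\ell)$ bit operations. We can therefore afford $\tilde O(n)$ samples, provided that they come in polylogarithmically many batches.

The following two subroutines are proved in Appendices A.1 and A.2. In both, centers and radii have $\tilde O(\ell)$ bits, and every nonzero radius about a center $c$ is at least $2^{-O(\ell)}|c|$. We write $\nu(A)$ for the number of roots of $S$ in $A$.

**Lemma 8 (Approximate counting).** *Let $0\le r\le r'$ with $r'>0$, and let*
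$$A=\{r\le|x-c|\le r'\},\qquad A^+=\{r/2\le|x-c|\le2r'\}.$$
*One batch of $\tilde O(1)$ samples and $\tilde O(\ell)$ further bit operations yield, w.h.p., an integer $k$ with $\nu(A)\le k\le3\nu(A^+)$.*

**Lemma 9 (Local root finding).** *Let $64r\le|c|$, and let $k\ge1$ be a given bound on $\nu(D(c,32r))$, with $k=O(\ell)$. Let $\Lambda,b=\tilde O(\ell)$ be given. Suppose that each root $z\in D(c,r)$ satisfies*
$$\prod_{z'\ne z}\min(1,|z-z'|/r)\ge2^{-\Lambda}.$$
*Then $O(\log N)$ batches of $\tilde O(k)$ samples and $\tilde O(k\ell)$ further bit operations yield, w.h.p., a list of $\tilde O(k)$ points of $D(c,2r)$ that contains a point within $2^{-b}r$ of each root in $D(c,r)$.*

It is essential that the number of samples in Lemma 9 depends only logarithmically on the precision. A Taylor expansion to $\ell$ bits on each disc would cost a further factor of $\ell$.

**Theorem 10 (Numerical addition of factored polynomials).** *Under (A1) and (A2), we can compute w.h.p. the order of $S$ at $0$, and its leading coefficient and all its nonzero roots to $\ell$ significant bits, with $\tilde O(n\ell)$ bit operations.*

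*Proof.* By (A2), neither the lowest nor the highest terms of $P$ and $tQ$ cancel completely. This gives the order at $0$ and the leading coefficient. We find the nonzero roots in three steps. Within each step, all calls of Lemmas 8 and 9 that belong to the same round share their batches.

*Step 1: Finding the scales.* We compute $O(n)$ pairs $(p,j)\in\Sigma\times\mathbb Z$ such that each nonzero root $z$ has a pair with
$$j=\lfloor\log d(z)\rfloor\quad\text{and}\quad|z-p|\le2^{j+3}.\tag{2}$$

Let $\Sigma_e=\{p\in\Sigma:2^e\le|p|<2^{e+1}\}$. After scaling and translation, the points of $\Sigma_e$ have nonnegative fixed-point coordinates with $O(\ell)$ bits. We sort them by their interleaved binary digits. The following pairs are called *admissible*:

* $(p,j)$, if $p\in\Sigma_e$, $e-2\ell-1\le j\le e$, and $p$ is the first point of $\Sigma_e$ in its half-open dyadic square of side $2^{j-2}$;
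* $(0,j)$, if $j$ is within $3$ of an interval from Lemma 7(b).

For $p\neq0$, the admissible $j$ form an interval, which is determined by comparing $p$ with its predecessor. So the admissible pairs split into $O(n)$ disjoint runs $\{p\}\times[j_1,j_2]$, each of length $O(\ell)$.

Consider a nonzero root $z$, and let $j=\lfloor\log d(z)\rfloor$. If $\operatorname{dist}(z,\Sigma)<d(z)$, then (2) holds for a nearest $p\in\Sigma$, and $j$ is within $2$ of $\log|p|-2\ell$. We put all $O(n)$ pairs of this kind on our list. For any other root, there is an admissible pair $(p,j)$ with
$$2^{j-1}\le|z-p|\le2^{j+3}.\tag{3}$$
Indeed, if $d(z)\ge|z|/4$, take $p=0$. Otherwise, a nearest point $p'\in\Sigma$ satisfies $3|z|/4<|p'|<5|z|/4$. It therefore lies in some $\Sigma_e$ with $e-2\ell-1\le j\le e$, and we take the first point $p$ of $\Sigma_e$ in the square of $p'$.

To find these pairs, we apply Lemma 8 to the annulus $2^{j_1-1}\le|x-p|\le2^{j_2+3}$ of each run. We discard the run if the answer is $0$, and otherwise bisect it. After $O(\log\ell)$ rounds, only single pairs remain, and we add the surviving ones to the list. No pair satisfying (3) is lost. Each surviving run contains an admissible pair $(p,j)$ such that
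$$2^{j-2}\le|z-p|\le2^{j+4}\quad\text{for some root }z.\tag{4}$$

We claim that there are only $O(n)$ such pairs, so that each round makes $O(n)$ calls. Let $X$ consist of $\Sigma$ and the roots of $S$. Put $X_i=X$ for all sufficiently small $i$, and let $X_i$ be a maximal $2^i$-separated subset of $X_{i-1}$ thereafter. Every point of $X$ is within $2^{i+1}$ of $X_i$.

Under (4), the points of $X_{j-5}$ nearest to $p$ and to $z$ are distinct and less than $2^{j+5}$ apart. One of them thus lies in $X_{j-5}\setminus X_{j+5}$, and we charge the pair to it. A point is charged for at most ten values of $j$. For each $j$, only $O(1)$ admissible $p$ lie within $2^{j+5}$ of it: the nonzero ones have $|p|\ge2^j$, so they belong to $O(1)$ sets $\Sigma_e$, and within each set they occupy different squares of side $2^{j-2}$. The claim follows.

*Step 2: Covering the roots by discs.* For each listed pair, let $r=2^{j-10}$, and form the $O(1)$ discs $D(c,r)$ with $c\in r\mathbb Z[\mathrm i]$ and $|c-p|\le2^{j+4}$. We estimate all $d(c)$ up to a factor of $2$ by Theorem 4, after detecting the centers in $\Sigma$ by sorting. We keep a disc if the estimate lies in $[2^{j-2},2^{j+3}]$. By (2), the kept discs cover all nonzero roots. They satisfy $128r\le d(c)\le2^{14}r$.

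Now we proceed in rounds. After removing duplicate discs, we apply Lemma 8 to each $D(c,32r)$ and obtain a count $k$.

* If $k=0$, we discard the disc.
* If $1\le k\le3(4\ell+1)$, the disc is *final*.
* Otherwise, we replace it by the discs of radius $r/2$ centered at the points of $(r/2)\mathbb Z[\mathrm i]$ within $3r/2$ of $c$.

This preserves the covering and the inequality $128r\le d(c)$. In particular, $d$ lies between $d(c)/2$ and $3d(c)/2$ on $D(c,64r)$.

If a disc is replaced, then $D(c,64r)$ contains more than $4\ell+1$ roots. For any one of them, Lemma 7(a) gives $128r>r_z/2\ge d(c)/(8n)$. Hence all discs satisfy $d(c)=O(nr)$. The centers move by at most three times the initial radius, so there are $O(\log N)$ rounds.

It also follows that a given root can lie in $D(c,64r)$ for only $O(\log N)$ radii $r$, and for $O(1)$ centers per radius. Thus, in every round, the counts sum to $O(n\log N)$. The total number of discs and the sum of the counts of the final discs are both $\tilde O(n)$.

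*Step 3: Solving the local problems.* Let $z$ be a root in a final disc with count $k$. We have $r\le d(z)=2nr_z$, and at most $k$ roots lie within $r$ of $z$. By (1), the hypothesis of Lemma 9 holds with $\Lambda=4\ell+k\log(2n)$. We apply that lemma with $b=9\ell$ to all final discs. This gives $\tilde O(n)$ candidates, including one within $2^{-9\ell}|z|$ of each nonzero root $z$.

We keep a candidate $y$ if Lemma 8 gives a positive count for $D(y,2^{-8\ell}|y|)$. Every root retains a candidate, and every retained $y$ is within $2^{1-8\ell}|y|$ of a root. By Lemma 7(a), different roots have relative distance at least $2^{-7\ell}$. So we can select one candidate per root by rounding to $8\ell$ significant bits, sorting, and comparing neighboring grid points.

Altogether, we use $\tilde O(n)$ samples in $O(\log N)$ batches, and $\tilde O(n\ell)$ further bit operations. □

### 2.3. Fast Approximate Evaluation of Formulas: Complexity Analysis

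A *perturbed circuit* is an acyclic circuit of polynomials whose inputs are monomials $ax^k$ and whose gates compute $PQ$ or $P+tQ$. A multiplier $t$ may occur in several gates, but *the multiplier of a gate must not occur in the subcircuits of its two operands*.

We assume that each coefficient $a$ is either known to be zero, or satisfies $|\log|a||\le2^{O(\lambda)}$ and can be computed to $b\ge\lambda$ significant bits in time $\tilde O(b)$. Formal degrees add at product gates, and a sum gate has the larger formal degree of its operands.

**Theorem 11.** *Consider a perturbed circuit of depth $h=O(\log N)$, with multipliers drawn from $T_\lambda$. Let $M$ be the sum of $1+\text{(formal degree)}$ over all inputs and gates. With $\tilde O(M\lambda)$ bit operations, we can compute for the polynomial $S$ of each gate a factored or zero polynomial $\hat S$ such that, w.h.p., the following hold.*

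*(a) Let $E$ be the union of the open discs $|x-z|<2^{-3\lambda}|z|$ about the nonzero roots of all the $\hat S$. For all $x\notin E\cup\{0\}$, we have $|S(x)-\hat S(x)|\le2^{-2\lambda}|\hat S(x)|$.*

*(b) If $S\neq0$, then $\hat S$ has the same degree and the same order at $0$. It gives the leading coefficient and the nonzero roots of $S$, with multiplicities, to $\lambda$ significant bits.*

*Proof.* Let $\ell:=8\lambda(h+1)$. At the inputs, we round the coefficients to $\ell$ significant bits. At a product gate, we concatenate the lists of roots, and multiply and round the leading coefficients. Gates with a zero operand are trivial.

At any other sum gate, we multiply each nonzero root of $\hat P$ and $\hat Q$ by its own random element of $T_\ell$. Call the results $P^*$ and $Q^*$. By $(*)$, they satisfy (A1) w.h.p., with $3\ell$ in place of $\ell$. They are independent of the multiplier $t$ of the gate, so $t$ is $2^{-3\lambda}$-regular for them w.h.p. We regard $P^*$ and $Q^*$ as *exact* input, apply Theorem 10 with $3\ell$ to $S^*:=P^*+tQ^*$, and round the result to $O(\ell)$ bits. This defines $\hat S$.

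By the proof of Lemma 7(b), each level increases the length of the exponents by $O(\log N)$ bits. So all stored numbers have $O(\ell)$ bits, and the total cost is $\tilde O(M\ell)=\tilde O(M\lambda)$.

Fix $x\notin E\cup\{0\}$. Moving a root $z$ of some $\hat S$ by a relative amount $2^{-\ell}$ changes $x-z$ by a relative amount of at most $2^{3\lambda-\ell}$. Hence $P^*/\hat P$, $Q^*/\hat Q$ and $S^*/\hat S$ are all within $\omega:=2^{4\lambda-\ell}$ of $1$ at $x$. Lemma 6(b), with $\rho=2^{-3\lambda}$ and $\eta=2^{-3\lambda-1}$, gives
$$|P^*(x)|+2|Q^*(x)|\le130\cdot2^{6\lambda}|S^*(x)|.$$
Suppose that $|P-\hat P|\le\theta|\hat P|$ and $|Q-\hat Q|\le\theta|\hat Q|$ at $x$, with $\theta\le1$. Then
$$|S(x)-\hat S(x)|\le2^{7\lambda}(\theta+\omega)\,|\hat S(x)|.$$
The same bound clearly holds at the other gates. By induction, the relative error at depth $i$ is at most $2^{8\lambda i}\omega\le2^{-4\lambda}$. This proves (a).

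For $0\le s\le1$, part (a) shows that $\hat S+s(S-\hat S)$ has the same degree and the same order at $0$ as $\hat S$, and has no roots outside $E\cup\{0\}$. As $s$ varies, each nonzero root thus stays in one connected component of $E$. Two points of a component have relative distance $O(M2^{-3\lambda})$. This proves the claim on the roots. Letting $x\to\infty$ in (a) gives the claim on the leading coefficient. □

We now state the main result.

**Theorem 12.** *Let $\Phi$ be a formula of fixed width with $n$ nodes, and let $x_1,\dots,x_n$ be nonzero. Suppose that all constants and points are floating-point numbers with $L$ bits. Algorithm 2 uses*
$$\tilde O(nL)$$
*bit operations, and w.h.p. the following hold.*

*(a) It returns an $L$-bit value $y_i$ of $\Phi$ at $x_i$ for every $i$. If the constants and points are real, the rounding errors can be taken real.*

*(b) There is a single $L$-bit rounding $\tilde\Phi$ such that each $y_i$ gives the entries of $\tilde\Phi(t_ix_i)$ to $L$ significant bits, where $|t_i-1|\le2^{-L}$.*

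*(c) Each nonzero entry of this $\tilde\Phi$ has a representation $ax^k\prod_j(x-z_j)/\prod_j(x-p_j)$ with $O(n)$ factors, not necessarily in lowest terms, for which the algorithm computes $k\in\mathbb Z$ exactly and $a,z_j,p_j$ to $L$ significant bits. If $\Phi$ has no inversions, there are no $p_j$.*

*Proof.* We construct the circuit of Step 2.

*Homogeneous coordinates.* For a matrix $X$, let $[X]$ be the vector of all its minors $[X]_{I,J}$, including $[X]_{\emptyset,\emptyset}=1$. The identities of Cauchy–Binet, Laplace and Jacobi read
$$[XY]_{I,J}=\sum_K[X]_{I,K}[Y]_{K,J},\qquad[X\pm Y]_{I,J}=\sum_{I'\subseteq I,\ J'\subseteq J}\pm[X]_{I',J'}[Y]_{I\setminus I',J\setminus J'},$$
$$\det X\cdot[X^{-1}]_{I,J}=\pm[X]_{J^c,I^c},$$
where the signs depend only on the operation and the indices. All right-hand sides are linear in each operand.

Define a vector $H_v$ of polynomials for each node $v$ as follows. At a leaf, take the vector of minors. At an inner node, apply the appropriate right-hand side to the vectors of the children, after multiplying coordinate $(I,J)$ of each child by the *weight*
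$$\prod_{i\in I}t_{e,i}\prod_{j\in J}t'_{e,j}.\tag{5}$$
Here, $e$ is the edge above the child, and $t_{e,i}$ and $t'_{e,j}$ are its row and column multipliers. For a scalar formula, $H_v$ is just a pair consisting of a denominator and a numerator.

Write $c_v$ for the coordinate $(\emptyset,\emptyset)$ of $H_v$. By induction, the evaluation of $\tilde\Phi$ at a point inverts no singular matrix if and only if all $c_v$ are nonzero there. In that case, $H_v=c_v[X_v]$, where $X_v$ is the value of $v$ before its own scaling. So the entries of $\tilde\Phi$ are quotients of coordinates of $H_{\rm root}$. Without inversions, the denominator is $1$.

The product $\prod_vc_v$ has degree $O(n^2)$ in $x$ and the multipliers. It is not the zero polynomial, as we see by setting all multipliers to $1$. By the Schwartz–Zippel lemma, w.h.p. it is nonzero at every $x=t_ix_i$.

*Rebalancing.* Attach a dangling output edge to the root. Each node then has at most three incident edges. Given a pair $(I,J)$ on each of them, the node has a *coefficient*: this is $0$ or $\pm1$ at an inner node, and a monomial at a leaf.

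For a connected set $V$ of nodes, fix pairs $\alpha$ on its boundary edges. Let $H_V(\alpha)$ be the sum, over all choices of pairs on the interior edges, of the product of the coefficients of the nodes of $V$ and the weights (5) of the interior edges. By multilinearity, the set of all nodes yields $H_{\rm root}$. If an interior edge $e$ cuts $V$ into $V'$ and $V''$, then
$$H_V(\alpha)=\sum_{I,J}\ \prod_{i\in I}t_{e,i}\prod_{j\in J}t'_{e,j}\ \cdot H_{V'}(\alpha',I,J)\,H_{V''}(\alpha'',I,J),\tag{6}$$
where $\alpha'$ and $\alpha''$ are the restrictions of $\alpha$.

The multipliers of $e$ occur in neither $H_{V'}$ nor $H_{V''}$. Different terms of (6) carry different squarefree monomials in these multipliers. Splitting off one multiplier at a time, we can therefore compute (6) by $O(1)$ gates $PQ$ and $P+tQ$, where $t$ never occurs in the subcircuits of $P$ and $Q$.

We choose the cuts as usual in tree contraction. If $V$ has at most three boundary edges, we cut so that neither part has more than $3|V|/4$ nodes. If it has four, we cut so that two of them lie on each side, which leaves three boundary edges in each part. Both cuts exist because no node has more than three incident edges.

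The recursion has depth $O(\log n)$, and no part has more than four boundary edges. Each part $V$ contributes $O(1)$ gates of formal degree at most $w|V|$. We thus have a perturbed circuit with $M=O(n\log n)$.

Its input coefficients are minors of constant matrices, hence sums of boundedly many floating-point numbers. To obtain $b$ significant bits of such a sum, or to recognize it as zero, add the two largest terms exactly as long as their moduli are within a factor of about $2^{2b}$.

*Conclusion.* We apply Theorem 11. Its part (b) yields (c). By $(*)$, w.h.p. none of the points $t_ix_i$ lies in $E$. Theorems 4 and 11(a) then give the entries of $\tilde\Phi(t_ix_i)$ with relative error $O(2^{-\lambda})$, which proves (b).

For (a), regard $t_i$ as part of the rounding at the leaves $xI$, and regard the final error as the rounding at the root. Each entry of each node is then multiplied by $1+O(2^{-\lambda})$. For real input, $\tilde\Phi(t_ix_i)$ is real, and we return the real part of the computed value. The total cost is $\tilde O(n\lambda)=\tilde O(nL)$. □

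Some error analyses use the fact that the input itself is not rounded, so that a difference such as $x-\xi$ has a small relative error. These analyses apply as well.

**Corollary 13.** *For scalar formulas, the values in Theorem 12(a) can be computed so that $y_i$ arises from a rounding with $\delta=0$ at all leaves, for every $x_i$ at which no sum or difference of two leaves vanishes.*

*Proof.* We may assume that the root is not a leaf. Apply Theorem 12 with precision $2L+10$, and move the errors of the leaves to inner nodes. Below a product or an inversion, the factor moves to the parent. For a leaf $a$ and an inner node $y$, use
$$a(1+\delta)\pm y=\bigl(a\pm y/(1+\delta)\bigr)(1+\delta).$$
For two leaves with $a\pm a'\ne0$, we have $|a|+|a'|\le2^{L+2}|a\pm a'|$, because both numbers have $L$ bits. Their errors thus amount to a relative error of at most $2^{-L-8}$ in the result. Each inner node receives at most three additional factors. □

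## 3. Applications

In this section, all input numbers are floating-point numbers with $L$ bits, and the evaluation points are nonzero. We apply Theorem 12 with precision $L+O(\log n)$.

### 3.1. Three-Term Recurrences

Let $p_{-1}=0$, $p_0=1$, and
$$p_k=(\alpha_kx+\beta_k)\,p_{k-1}+\gamma_k\,p_{k-2},\qquad F=\sum_{k=0}^nc_kp_k,\tag{7}$$
with arbitrary complex coefficients. This covers the monomial basis, Newton bases, and all families of orthogonal polynomials on the real line. The vectors $v_k=(p_k,p_{k-1},\sum_{j<k}c_jp_j)^{\mathsf T}$ satisfy $v_k=(xI\cdot A_k+B_k)v_{k-1}$, where
$$A_k=\begin{pmatrix}\alpha_k&0&0\\0&0&0\\0&0&0\end{pmatrix},\qquad B_k=\begin{pmatrix}\beta_k&\gamma_k&0\\1&0&0\\c_{k-1}&0&1\end{pmatrix}.$$
Put $\alpha_{n+1}=\beta_{n+1}=\gamma_{n+1}=0$. Then $F=(0,0,1)\,v_{n+1}$ is a formula of width $3$ and size $O(n)$, without inversions.

A rounding multiplies each entry of $A_k$ and $B_k$, and the final result, by $O(1)$ factors $1+\delta$. The factors on the entry $1$ in the second row can be absorbed into $\gamma_{k+1}$. Those on the entry $1$ in the third row, and on the result, can be absorbed into the $c_j$, each of which collects $O(n)$ of them. This proves:

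**Theorem 14.** *With $\tilde O(nL)$ bit operations, we can compute w.h.p. the following to $L$ significant bits: all roots of a polynomial $\tilde F$, unless it is zero, and its values at points $t_ix_i$ with $|t_i-1|\le2^{-L}$, for $n$ given points $x_i$. Here, $\tilde F$ arises from (7) by changing each $\alpha_k,\beta_k,\gamma_k,c_k$ by a relative amount of at most $2^{-L}$.*

### 3.2. Polynomial Interpolation

The polynomial with values $v_j$ at $n$ distinct nodes $\xi_j$ is given by the scalar formula
$$F(x)=\prod_k(x-\xi_k)\cdot\sum_j\frac{\mu_j}{x-\xi_j},\qquad\mu_j=v_j\prod_{k\ne j}(\xi_j-\xi_k)^{-1}.$$
We obtain all $\mu_j$ to $L+O(\log n)$ significant bits by applying Theorem 4 to the two halves of the node set, in both directions, and recursing. In a rounding with exact leaves, each term of the sum acquires $O(n)$ factors $(1+\delta)^{\pm1}$. This is Higham's argument for the sequential algorithm [8], and Corollary 13 lets us use it unchanged.

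**Theorem 15.** *Let $x_1,\dots,x_n$ be different from the nodes. With $\tilde O(nL)$ bit operations, we can compute w.h.p. numbers $y_i$ such that $y_i$ is the exact value at $x_i$ of the polynomial interpolating data $v_j(1+\delta_{ij})$ at the nodes $\xi_j$, where $|\delta_{ij}|\le2^{-L}$.*

By comparison, passing through the coefficients of $F$ as in [11, Theorem 10] costs time quadratic in $n$, plus a term that depends on the spacing of the nodes.

### 3.3. Formulas without Subtraction

Suppose that a scalar formula has positive constants and no subtraction. Examples are Stieltjes continued fractions and the impedances of series-parallel networks. Consider a real $L'$-bit rounding at a positive point. By induction, the natural logarithm of the value of a subformula with $m$ nodes changes by at most $m2^{1-L'}$. Hence we obtain a forward error bound.

**Theorem 16.** *A scalar formula with $n$ nodes, positive constants and no subtraction can be evaluated w.h.p. at $n$ positive points to $L$ significant bits with $\tilde O(nL)$ bit operations.*

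## A. Appendix

### A.1. Proof of Lemma 8

We measure all moduli from $c$. Let $m=2\lceil\log n\rceil+3$. For $0\le i\le m$, put $r_i=r2^{-i/m}$ and $r'_i=r'2^{i/m}$, and let $\nu_i$ be the number of roots in $A_i=\{r_i\le|x-c|\le r'_i\}$. Thus $A_0=A$ and $A_m=A^+$.

By Jensen's formula, the mean of $\log|S|$ over the circle of radius $s$ is
$$J(s)=\text{const}+\sum_z\log\max(s,|z-c|).$$
Define
$$Y_i:=m\bigl(J(r'_{i+1})-J(r'_i)-J(r_i)+J(r_{i+1})\bigr),\qquad1\le i\le m-2,$$
omitting the last two terms if $r=0$. A root contributes $1$ if it lies in $A_i$, contributes $0$ if it lies outside $A_{i+1}$, and contributes a number in $[0,1]$ otherwise. Hence $\nu_i\le Y_i\le\nu_{i+1}$.

Replace each mean by the average over $q$ equally spaced points. We rotate these points by a random multiple of $2\pi/(qN^C)$, for a large integer constant $C$. If $y$ is one of them, a root $z$ causes the error $q^{-1}\log|1-\zeta^q|$. Here, $\zeta$ is whichever of $(z-c)/(y-c)$ and its reciprocal has modulus at most $1$.

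W.h.p., $|1-\zeta^q|\ge N^{-O(1)}$ for all roots, so each error is $O(q^{-1}\log N)$. For a root outside $A_{i+2}$, we have $|\zeta|\le2^{-1/m}$ on all circles used in $Y_i$, and the error is $O(2^{-q/m})$. Moreover, w.h.p. the points on a circle of radius $s$ have distance at least $sN^{-O(1)}$ from $0$ and from all roots. Samples of precision $O(\ell)$ therefore give the required logarithms with negligible error.

With $q$ a large multiple of $m\log N$, we obtain estimates satisfying
$$|\tilde Y_i-Y_i|\le(\nu_{i+2}+1)/8.$$
Return $k=\max(0,\lfloor2\max_i\tilde Y_i\rfloor)$.

If $\nu_m=0$, then $k=0$. Otherwise $k\le2\nu_m+(\nu_m+1)/4\le3\nu_m$. For the lower bound, suppose that $\nu_0\ge1$. The sequence $\nu_1,\nu_3,\dots,\nu_m$ is bounded by $n$, so it cannot more than double at every step. For some $i$, we thus have $\nu_{i+2}\le2\nu_i$. Then $\tilde Y_i\ge5\nu_i/8$, and $k\ge\nu_i\ge\nu_0$. □

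### A.2. Proof of Lemma 9

We work in the coordinate $u=(x-c)/r$. We first divide out the influence of the distant roots. Then we interpolate repeatedly, each time adding the nearby roots of the current interpolant as new nodes.

*Normalization.* Let $G$ be the monic polynomial whose roots are those of $S(c+ru)$ in $|u|\le32$. On $|u|\le16$, write $S(c+ru)=G(u)e^{h(u)}$. Up to a constant, $h$ is a sum of at most $n$ terms $\ln(1-u/\zeta)$ with $|\zeta|>32$. It therefore differs by at most $1$ from its Taylor polynomial $h_q$ of degree $q=\lceil\log n\rceil+1$.

Take $2q+1$ equally spaced, randomly rotated points on $|u|=16$. W.h.p., they have distance at least $N^{-O(1)}$ from all roots, and then $|\ln|G||=O(k\log N)$ at these points. By trigonometric interpolation, compute a polynomial $g$ of degree at most $q$ whose real part is within $1$ of $\ln|S|$ at these points.

The trigonometric polynomial $\operatorname{Re}(g-h_q)$ is $O(k\log N)$ at the $2q+1$ points. Hence it is $O(kq\log N)$ on the circle and, by the maximum principle, inside it. Multiplying by a known power of two, we obtain a function
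$$\phi(u)=\text{const}\cdot S(c+ru)e^{-g(u)}$$
with $|\phi|\le1$ and $|\phi/G|\ge2^{-\kappa}$ on $|u|\le16$, for a known $\kappa=O(k\log^2N)$ with $\kappa\ge1$.

Since $G$ is monic, $|\phi(u_0)|\ge2^{-\kappa}$ for some $|u_0|\le1$. By hypothesis, $|\phi'(z)|\ge2^{-\kappa-\Lambda}$ at each root $z$ with $|z|\le1$. As $\phi$ is $1$-Lipschitz on $|u|\le4$, samples of $S$ give the values of $\phi$ there to any absolute precision of $\tilde O(\ell)$ bits.

*The iteration.* Increase $b$, if necessary, to a large multiple of $\kappa+\Lambda+\ell$, and put $\varepsilon=2^{-b}$ and $\rho=\varepsilon^9$. Start with $W_0=u^{n_0}-1$, where $n_0$ is a large constant multiple of $\kappa$. For $m=0,1,\dots$, do the following.

1. Let $\pi_m$ interpolate $\phi$ at the roots of $W_m$, which we call the *nodes*.
2. Draw $\gamma$ from $T_{3b}-1$. Compute a product $\hat\pi_m$ of linear factors with $|\hat\pi_m-\pi_m-\gamma|\le\rho/100$ on $|u|\le4$.
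3. Let $G_m$ be the monic factor of $\hat\pi_m$ formed by the roots in $|u|\le2$, and put $W_{m+1}=W_mG_m$.

We show below that the nodes remain distinct. They all lie in $|u|\le2$. Hermite's remainder formula on the circle $|u|=16$ gives, for $|u|\le4$,
$$|\phi-\pi_m|\le\frac{2|W_m|}{14^{\deg W_m}}\le2^{1-n_0},\qquad\text{and also}\qquad|\hat\pi_m-\pi_m|\le\varepsilon^2.\tag{8}$$
In particular, $|\pi_m|,|\hat\pi_m|\le2$ on this disc, and $|\hat\pi_m(u_0)|\ge2^{-\kappa-1}$.

A Blaschke factor of the disc $|u|\le4$ with its zero in $|u|\le2$ has modulus at most $6/7$ at $u_0$. Thus $2(6/7)^{\deg G_m}\ge2^{-\kappa-1}$, and so $\deg G_m=O(\kappa)$.

The cofactor $U_m=\hat\pi_m/G_m$ satisfies $|U_m|\le2$ on $|u|\le4$, because $|G_m|\ge1$ on the boundary. It has no zero in $|u|\le2$, and $|U_m(u_0)|\ge2^{-O(\kappa)}$. Harnack's inequality for $\log(2/|U_m|)$ now gives
$$|G_m|\le\tfrac12K\,|\hat\pi_m|\quad\text{on }|u|\le3/2,\tag{9}$$
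where $K=2^{O(\kappa)}$, $K\ge1$, does not depend on $m$, $n_0$ or $b$.

*Convergence.* Fix a root $z$ of $\phi$ with $|z|\le1$, and let
$$e_m:=\max_{|u-z|\le\varepsilon}|W_m(u)|\,/\,14^{\deg W_m}.$$
On this small disc, $|\phi|\le\varepsilon$, so $|\hat\pi_m|\le2(e_m+\varepsilon)$ by (8). Together with (9), this yields
$$e_{m+1}\le Ke_m(e_m+\varepsilon).$$
By the choice of $n_0$, we have $2Ke_0\le1/2$. As long as $e_m\ge\varepsilon$, we have $2Ke_{m+1}\le(2Ke_m)^2$. Once $e_m\le\varepsilon$, all later values are at most $2K\varepsilon^2$.

After $O(\log b)$ rounds, therefore, $|\hat\pi_m-\phi|\le5K\varepsilon^2$ on the circle $|u-z|=\varepsilon$. On the same circle,
$$|\phi|\ge2^{-\kappa-\Lambda}\varepsilon-\varepsilon^2>5K\varepsilon^2.$$
By Rouché's theorem, $G_m$ has a root within $\varepsilon$ of $z$. We return the roots of this $G_m$. The total number of nodes is $O(\kappa\log b)=\tilde O(k)$.

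*Conditioning and cost.* Let $\mu_m$ be the minimum of $|W_m'|$ over the nodes, so $\mu_0\ge1$. By $(*)$, w.h.p. $-\gamma$ has distance at least $\rho$ from the critical values of $\pi_m$ and from its values at the current nodes.

Let $y'$ be a current node and $y$ a root of $G_m$. Then $|G_m(y')|\ge|\hat\pi_m(y')|/2\ge\rho/4$. Moreover, $\pi_m(y)$ has distance at least $\rho/2$ from all the values just listed. Since $|\pi_m'|\le1$ on $|u|\le2$, it follows that $|y-y'|\ge\rho/2$. The partial fraction expansion of $1/W_m$ then gives
$$|W_m(y)|\ge\frac{\mu_m\rho}{2\deg W_m}.$$

The inverse branch of $\pi_m$ through $y$ is univalent on the open disc of radius $\rho/2$ about $\pi_m(y)$. It omits $y'$, and $|y-y'|\le4$. Koebe's theorem gives $|\pi_m'(y)|\ge\rho/32$. Hence $|\hat\pi_m'(y)|\ge\rho/50$ and $|G_m'(y)|\ge\rho/100$.

Combining these estimates, we find that all nodes are distinct and that
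$$\mu_{m+1}\ge\frac{\mu_m\rho^2}{200\deg W_m}.$$
Thus $\mu_m\ge2^{-\tilde O(\ell)}$ in all rounds. Since $k=O(\ell)$, parts (b) and (c) of Theorem 3 show that a round needs samples of precision $\tilde O(\ell)$ and $\tilde O(k\ell)$ further bit operations. □

### A.3. Straight-Line Programs

In a straight-line program, an intermediate result may be used many times. We define $L$-bit values as for formulas. The *Orthogonal Vectors conjecture* implies that, for every $\epsilon>0$, no randomized algorithm can decide in time $O(n^{2-\epsilon})$ whether two given sets of $n$ vectors in $\{0,1\}^d$, with $d=\lceil\log^2n\rceil$, contain an orthogonal pair. The following is a numerical, univariate version of the known reduction from this problem to multipoint evaluation of circuits [19].

**Theorem 17.** *Assume the Orthogonal Vectors conjecture, and let $\epsilon>0$. No randomized algorithm computes $L$-bit values of every scalar straight-line program of length $n$ at $n$ points with $n^{2-\epsilon}L^{O(1)}$ bit operations.*

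*Proof.* Let $A,B\subseteq\{0,1\}^d$ be the two sets, with coordinates indexed from $0$, and let $s=\lceil\log(100nd)\rceil$. Encode $a\in A$ as
$$x_a=\exp\Bigl(\pi\mathrm i\sum_ka_k2^{-sk}\Bigr).$$
By repeated squaring, a program of length $O(sd)$ computes all $u_k=(1+x^{2^{sk}})/2$. At $x_a$, we have $|u_k|\le1$ and $|u_k-(1-a_k)|\le\pi2^{-s}$.

With $O(nd)$ further steps, the program computes $\sum_{v\in B}\prod_{k:v_k=1}u_k$. This is within $1/10$ of the number of vectors in $B$ orthogonal to $a$. Errors in $x_a$ and in the operations are amplified by at most $2^{sd}n^{O(1)}$. So $L$-bit values with a suitable $L=O(sd)$ determine all these numbers, and the assumed algorithm would solve the instance in time $\tilde O(n^{2-\epsilon})$. □
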